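# When does adaptive relaxation accelerate the CQ algorithm? A Diophantine answer for two hyperplanes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the adaptive relaxation of the dynamic CQ algorithm, proposed by Dong, can improve the order of its complexity. For two hyperplanes at a small angle $\theta$, we determine the worst-case number $T(\theta)$ of iterations that halve the error, up to constant factors and for all values of the parameters $\rho,\sigma$. If $\sigma\ne4/(4+\rho(4-\rho))$, then $T\asymp\theta^{-2}$, as without relaxation. On the remaining curve,
$$1/T\asymp\min_{q\in\mathbb N}\big(q\theta^2+\operatorname{dist}(q\omega,\mathbb Z)\big),\qquad \omega=\tfrac1\pi\arcsin\sqrt\sigma .$$
Thus the algorithm has the accelerated order $\theta^{-1}$ exactly when the parameters lie on this curve and $\omega$ is badly approximable.

## 1 Introduction

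Let $C$ and $Q$ be closed convex subsets of real Hilbert spaces $\mathcal H_1$ and $\mathcal H_2$, and let $A:\mathcal H_1\to\mathcal H_2$ be bounded and linear. The split feasibility problem (SFP) of Censor and Elfving [8] asks for a point of $\Omega=C\cap A^{-1}(Q)$. With $f(x)=\frac12\|(I-P_Q)Ax\|^2$, Byrne's CQ algorithm [6] iterates $x\mapsto P_C(x-\tau\nabla f(x))$. López et al. [12] introduced the dynamic stepsize $\tau=\rho f/\|\nabla f\|^2$, where $\rho\in(0,4)$. Dong [9] added a relaxation parameter $\lambda_n$, computed from the current iterate and a constant $\sigma\in(0,1)$; see Algorithm 3.1.

The decrease guaranteed in [9] can exceed that of the unrelaxed method by an arbitrarily large factor in a single step. Yet the linear rate proved there has the same order as the unrelaxed one. The experiments in [9] show $\lambda_n$ oscillating, and they favour $\sigma\approx0.9$, while the constants in the estimates are best at $(\rho,\sigma)=(2,\frac12)$. This suggests a question.

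*Can the long steps recur often enough, from every starting point, to improve the order of the complexity? If so, for which $\rho$ and $\sigma$?*

For the class of all SFPs, a classical zigzag example rules this out (Example 4.3). We solve the problem completely for the standard test case of two hyperplanes at angle $\theta$. Here [9, Theorem 3.2] gives $O(\theta^{-2})$ iterations per halving of the error. Put
$$\sigma_\rho=\frac4{4+\rho(4-\rho)},\qquad \omega=\frac1\pi\arcsin\sqrt{\sigma_\rho}\in\Big[\frac14,\frac12\Big).\tag{1}$$
We call $\sigma=\sigma_\rho$ the *critical curve*. The worst-case halving time $T(\theta)$ behaves as follows as $\theta\to0$.

| Parameters | Halving time |
|---|---|
| $\sigma\ne\sigma_\rho$, or $\omega$ rational | $T\asymp\theta^{-2}$ |
| $\sigma=\sigma_\rho$, $\omega$ of irrationality exponent $\mu$ | $\limsup\frac{\log T}{\log(1/\theta)}=2-\frac2\mu$ |
| $\sigma=\sigma_\rho$, $\omega$ badly approximable | $T\asymp\theta^{-1}$ |

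The acceleration in the last row is deterministic and holds from every start. It uses no memory, no iteration counter and no estimate of $\theta$. On the critical curve, every rational $\rho$ improves the exponent $2$, with the single exception of the pair $(2,\frac12)$.

There are three established ways to beat the order $\theta^{-2}$.

The first is to tune the method to the angle. Fält and Giselsson [10] obtain the factor $(1-\sin\theta)/(1+\sin\theta)$ for generalized alternating projections. They also propose a version that estimates $\theta$, whose rate they test numerically. Chebyshev acceleration of alternating projections is analysed in [5, 17].

The second is to extrapolate iterates that lie in one of the two sets [4, 11]. Sharp rates for subspaces are given in [5], and such methods can solve our test problem in finitely many steps. Dong's $\lambda_n$ belongs to the family of extrapolation rules (see also [7]), but its iterates need not lie in $C$. Our subject is the behaviour of this rule.

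The third is to prescribe inverse stepsizes with an arcsine distribution. Pronzato and Zhigljavsky [15] generate them by an auxiliary dynamical system, and Altschuler and Parrilo [2] draw them at random. We show that on the critical curve Algorithm 3.1 produces such steps by itself, because the direction of the error follows a singularly perturbed circle rotation.

The study of gradient methods through the direction of the error goes back to Akaike [1]; see also [14]. Our proof adapts Denjoy's distortion argument, and the pairing of opposite terms that is used for singular Birkhoff sums over exact rotations [16]. We know of no earlier result in which the Diophantine type of a fixed parameter determines the order of a projection method.

Section 2 collects notation and three known facts. Section 3 proves the results, Section 4 gives examples, and Section 5 discusses their scope.

## 2 Preliminaries

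We write $\mathrm d_\Omega$ for the distance to $\Omega$, $\mathbb T=\mathbb R/\mathbb Z$, and $|t|_{\mathbb T}=\operatorname{dist}(t,\mathbb Z)$. The notation $X\lesssim Y$ means $X\le KY$ for a constant $K$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. Constants never depend on $\theta$ or on the starting point. Except in Theorem 3.1 and Corollary 3.1, they are uniform for $(\rho,\sigma)$ in compact subsets of $(0,4)\times(0,1)$.

A number $\omega$ is *badly approximable* if $\inf_{q\ge1}q|q\omega|_{\mathbb T}>0$. For irrational $\omega$, the *irrationality exponent* $\mu(\omega)\in[2,\infty]$ is the supremum of those $\nu$ for which $|q\omega|_{\mathbb T}\le q^{1-\nu}$ holds for infinitely many $q$. Define
$$M(\varepsilon)=\min_{q\in\mathbb N}\big(q\varepsilon^2+|q\omega|_{\mathbb T}\big).$$

**Lemma 2.1** (Dirichlet). *For $0<\varepsilon\le1$ there is an integer $1\le q\le1/\varepsilon$ with $|q\omega|_{\mathbb T}\le\varepsilon$. Hence $M(\varepsilon)\le2\varepsilon$.*

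**Lemma 2.2** (a case of Baker's theorem [3, Theorem 3.1]). *If $\omega$ is irrational and $e^{2\pi i\omega}$ is algebraic, then $\mu(\omega)<\infty$.*

**Lemma 2.3** (Young's convolution inequality). *If $(a_j)_{j\in\mathbb Z}$ is nonnegative and $m\in\mathbb Z$, then*
$$\sum_{j,l}a_ja_{j+l}a_{m-l}\le\Big(\sum_ja_j^{3/2}\Big)^2.$$

## 3 Main results

### 3.1 Algorithm

**Algorithm 3.1** (Dong [9]). Fix $\rho\in(0,4)$, $\sigma\in(0,1)$ and $x_0\in\mathcal H_1$. While $x_n\notin\Omega$, compute
$$r_n=x_n-P_C\Big(x_n-\rho\frac{f(x_n)}{\|\nabla f(x_n)\|^2}\nabla f(x_n)\Big),$$
$$N_n=\rho(4-\rho)\frac{f^2(x_n)}{\|\nabla f(x_n)\|^2},\qquad D_n=\|r_n\|^2,$$
$$\lambda_n=\sigma\,\frac{N_n+D_n}{D_n},\qquad x_{n+1}=x_n-\lambda_nr_n .$$

A point with $\nabla f=0$ need not lie in $C$. At such a point we continue, taking the gradient step and $N_n$ to be zero. In our setting this is the continuous extension.

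Assume from now on that $C$ is a closed hyperplane, that $Q$ is a closed affine subspace, and that $A^{-1}(Q)$ is a hyperplane meeting $C$ at an angle $\theta\in(0,\pi/4]$. Let $T(\theta)$ be the least $n$ such that
$$\mathrm d_\Omega(x_n)\le\tfrac12\,\mathrm d_\Omega(x_0)\quad\text{for every }x_0 .$$
Since $\mathrm d_\Omega(x_n)$ is nonincreasing, $\mathrm d_\Omega(x_n)\le2^{-\lfloor n/T\rfloor}\mathrm d_\Omega(x_0)$ for all $n$.

Translate so that $0\in\Omega$, and let $g$ be a unit normal of $A^{-1}(Q)$. Then $f$ is a positive multiple of $\langle g,x\rangle^2$. Each step lies in the plane $\Omega^\perp$ and depends only on the component of $x$ in that plane, so we may assume $x\in\Omega^\perp$.

Choose orthonormal coordinates $x=(u,v)$ with $C=\{v=0\}$ and $g=(s,k)$, where $s=\sin\theta$ and $k=\cos\theta$. Put
$$\alpha=\rho/2,\qquad\kappa=\alpha(2-\alpha)\in(0,1],\qquad d=su+kv .$$
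Then $\sigma_\rho=1/(1+\kappa)$, the gradient step is $-\alpha dg$, and one iteration reads
$$r=(\alpha sd,\,v),\quad N=\kappa d^2,\quad D=\alpha^2s^2d^2+v^2,\quad x^+=x-\sigma\frac{N+D}{D}\,r .\tag{2}$$
In particular, $T$ depends only on $\theta,\rho,\sigma$. Without relaxation, a point of $C$ is multiplied by $1-\alpha s^2$ at each step, so halving takes order $\theta^{-2}$ steps.

**Lemma 3.1.** *Let $x\ne0$ and $w=kv/(su)\in\mathbb R\cup\{\infty\}$. Then*
$$1-\frac{\|x^+\|^2}{\|x\|^2}\asymp\min\{1,\ s^2(w^2+w^{-2})\}.$$
*In particular, $T(\theta)\lesssim\theta^{-2}$.*

*Proof.* We have $\|x-r\|^2=\|x\|^2-N-(v-\alpha kd)^2$. With $\lambda=\sigma(N+D)/D$, expanding $x^+=(1-\lambda)x+\lambda(x-r)$ gives
$$\|x\|^2-\|x^+\|^2=\sigma(1-\sigma)\frac{(N+D)^2}D+\lambda(v-\alpha kd)^2\asymp\frac{(N+D)^2}{D},$$
because $(v-\alpha kd)^2\lesssim N+D$. Moreover $N+D\asymp s^2u^2+v^2$ and $D\asymp s^4u^2+v^2$. The relative decrease is therefore comparable to
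$$\frac{s^2(1+w^2)^2}{(w^2+s^2)(1+s^2w^2)} .$$
This expression is invariant under $w\mapsto1/w$. For $|w|\le1$ it is comparable to $\min\{1,s^2/w^2\}$. ∎

### 3.2 Off the critical curve

**Theorem 3.1.** *Fix $\rho$ and $\sigma\ne\sigma_\rho$. Then $T(\theta)\asymp\theta^{-2}$ as $\theta\to0$.*

*Proof.* By (2), $w^+=F(w,s^2)$, where
$$F(w,s^2)=\frac{(1-\lambda)w}{1-\lambda\alpha s^2(1+w)},\qquad \lambda=\sigma+\frac{\sigma\kappa(1+w)^2}{\alpha^2s^2(1+w)^2+w^2/(1-s^2)} .$$
The function $F$ is smooth near $(w,0)$ for every real $w\ne0$, and
$$F(w,0)=\beta w-2b-\frac bw,\qquad b=\sigma\kappa>0,\qquad\beta=1-\frac\sigma{\sigma_\rho}\in(-1,1)\setminus\{0\}.$$
Define $w_1,w_2$ by $w_1+w_2=2b/\beta$ and $w_1w_2=-b/(1+\beta)$. Their product is negative, so they are real and nonzero. Since $-b/w_1=(1+\beta)w_2$, we get $F(w_1,0)=w_2$, and likewise $F(w_2,0)=w_1$. The multiplier of this cycle is
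$$\Lambda=\Big(\beta+\frac b{w_1^2}\Big)\Big(\beta+\frac b{w_2^2}\Big)=1+\frac{4(1+\beta)}\beta\big(\beta^2+b(1+\beta)\big)\ne1.\tag{3}$$
By the implicit function theorem, the cycle persists for small $s$ and stays away from $0$ and $\infty$. Along it, Lemma 3.1 bounds each relative decrease by $O(s^2)$. Hence $T\gtrsim s^{-2}$, and Lemma 3.1 gives the reverse inequality. ∎

### 3.3 The phase near the critical curve

Put
$$\varepsilon=\big(s^2+|\sigma-\sigma_\rho|\big)^{1/2},\qquad\phi=\pi\omega ,$$
and assume that $\varepsilon$ is small enough in terms of $\rho$. Note that $\sin^2\phi=\sigma_\rho$ and $\cot^2\phi=\kappa$. For $x\ne0$, define the *phase* $t\in\mathbb T$ by
$$\zeta(x):=\frac d{\sin\phi}+i\,\frac{kv}{\cos\phi}=Re^{i\pi t},\qquad R\in\mathbb R .$$
The map $\zeta$ is a real-linear bijection. With $\psi=\pi t$ we have $kv=R\cos\phi\sin\psi$ and $su=R\sin(\phi-\psi)$. Set
$$\delta(t)=\min\{|t|_{\mathbb T},\,|t-\omega|_{\mathbb T}\},\qquad a(t)=\varepsilon/\delta(t).$$
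Then $w^2+w^{-2}\asymp\delta(t)^{-2}$, and Lemma 3.1 becomes
$$1-\frac{\|x^+\|^2}{\|x\|^2}\asymp\min\Big\{1,\frac{s^2}{\delta(t)^2}\Big\}.\tag{4}$$

**Lemma 3.2.** *If $\delta(t)\ge\varepsilon/2$, then $x^+\neq0$ and its phase is $t+\omega+\chi(t)$. Here $\chi$ is smooth and $1$-periodic on this set, and*
$$|\chi|\lesssim\varepsilon^2/\delta,\qquad|\chi'|\lesssim\varepsilon^2/\delta^2,\tag{5}$$
$$\chi(t)=\varepsilon^2\big(b_0\cot\pi t+b_1\cot\pi(t-\omega)\big)+O(\varepsilon^2),\tag{6}$$
*where $b_0,b_1$ are bounded and independent of $t$.*

*Proof.* Take $R=1$. From (2),
$$N=\cos^2\phi\cos^2\psi,\qquad D=\frac{\cos^2\phi\sin^2\psi}{1-s^2}+\alpha^2s^2\sin^2\phi\cos^2\psi,\tag{7}$$
$$\zeta(r)=\frac{\sin\psi}{\sin\phi}e^{i\phi}+\alpha s^2\cos\psi .$$
So $D\zeta(x^+)=De^{i\psi}-\sigma(N+D)\zeta(r)$ is a homogeneous cubic in $(\cos\psi,\sin\psi)$, with coefficients smooth in $(s^2,\sigma)$. At $(s^2,\sigma)=(0,\sigma_\rho)$ it equals
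$$\cos^2\phi\,\sin\psi\,\big(\sin\psi\,e^{i\psi}-\sin\phi\,e^{i\phi}\big)=\cos^2\phi\;h(\psi)\,e^{i(\psi+\phi)},$$
where $h(\psi)=\sin\psi\sin(\psi-\phi)$. Consequently
$$De^{-i(\psi+\phi)}\zeta(x^+)=\cos^2\phi\,\big(h+\varepsilon^2H\big),$$
where $H$ is a $\pi$-periodic trigonometric polynomial with bounded degree and bounded coefficients. Since $|h|\asymp\delta\ge\varepsilon/2$, we may take
$$\pi\chi=\arctan\frac{\varepsilon^2\operatorname{Im}H}{h+\varepsilon^2\operatorname{Re}H}.$$
This gives (5). It also gives $\pi\chi=\varepsilon^2\operatorname{Im}H/h+O(\varepsilon^4/\delta^2)$, with an error that is $O(\varepsilon^2)$. Subtracting the simple poles of $\operatorname{Im}H/h$ at $0$ and $\phi$ gives (6). ∎

**Remark 3.1.** By (7), $\lambda_n=\sigma\sin^{-2}(\pi t_n)\,\big(1+O(a(t_n)^2)\big)$ when $a(t_n)$ is small, and $t_{n+1}\approx t_n+\omega$. For an exact irrational rotation, $\sin^2(\pi t_n)$ has the arcsine distribution. This is the link with [15].

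For real $t,t'$ with $a(t),a(t')\le1$, there is a constant $K_0$ such that
$$|\chi(t)-\chi(t')|\le K_0\,a(t)\,a(t')\,|t-t'| .\tag{8}$$
To see this, suppose $\delta(t)\le\delta(t')$. If $|t-t'|\ge\delta(t')/2$, use the first bound in (5). Otherwise $\delta\ge\delta(t')/2$ between $t$ and $t'$, and the second bound applies.

Since $s\le\varepsilon$, the left side of (4) is at most $K_1a(t)^2$ for some constant $K_1$. Fix
$$\eta=\min\{1,\ 1/(4K_0),\ 1/(2K_1)\}.$$
A *quiet orbit of length $n$* is a real sequence $t_0,\dots,t_n$ with
$$t_{j+1}=t_j+\omega+\chi(t_j),\qquad\sum_{j=0}^na_j^2\le\eta,\qquad\text{where }a_j=a(t_j).$$
The next point $t_{n+1}$ is then also defined. By (4), quiet orbits are the stretches on which the algorithm makes little progress. We shall find their maximal length.

**Lemma 3.3.** *Let $(t_j)$ and $(t_j')$ be quiet orbits of length $n$, let $p\in\mathbb Z$, and put $\Delta_j=t_j'-t_j-p$. For $0\le i\le j\le n+1$, the numbers $\Delta_i$ and $\Delta_j$ have the same sign, and*
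$$\tfrac34|\Delta_i|\le|\Delta_j|\le\tfrac43|\Delta_i|,\qquad|\Delta_j-\Delta_i|\lesssim|\Delta_0|\sum_{m=i}^{j-1}a_ma'_m .$$

*Proof.* By (8) and periodicity, $\Delta_{m+1}=(1+\gamma_m)\Delta_m$ with $|\gamma_m|\le K_0a_ma_m'$. The Cauchy–Schwarz inequality gives $\sum|\gamma_m|\le\frac14$. Every partial product of the factors $1+\gamma_m$ thus lies in $[\frac34,e^{1/4}]\subset[\frac34,\frac43]$, and both claims follow. ∎

We mainly compare an orbit with its own shift $t'_j=t_{j+l}$. Writing $\xi_l=|t_l-t_0|_{\mathbb T}$, we obtain
$$\tfrac34\xi_l\le|t_{j+l}-t_j|_{\mathbb T}\le\tfrac43\xi_l\qquad(1\le l\le n,\ \ j+l\le n+1).\tag{9}$$

The next lemma is the main estimate. It shows that the perturbations $\chi(t_j)$ nearly cancel over one closest return. Summing their absolute values would lose a logarithm.

**Lemma 3.4.** *Let $(t_j)$ be a quiet orbit of length $n\ge4$, and put $E=\sum_{j=0}^na_j^2$ and $L=\lfloor n/4\rfloor$. Let $q$ be the smallest minimizer of $\xi_l$ over $1\le l\le L$, and let $p$ be an integer nearest to $t_q-t_0$. Then $\xi_q\le4/(3L)$ and $\gcd(p,q)=1$. Moreover, for some $0\le j\le n-q$,*
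$$q\varepsilon^2+|t_{j+q}-t_j-q\omega|\lesssim E/n .\tag{10}$$

*Proof.* Two of the points $t_0,\dots,t_L$ are within $1/L$ of each other on $\mathbb T$. So (9) gives $\xi_q\le4/(3L)$.

*Step 1: spacing.* Let $1\le l<q$, $p'\in\mathbb Z$ and $0\le j_0\le n-2q$. Rearranging terms gives the identity
$$\sum_{j=j_0}^{j_0+q-1}(t_{j+l}-t_j-p')-\sum_{j=j_0}^{j_0+l-1}(t_{j+q}-t_j-p)=lp-qp' .\tag{11}$$
Put $B=|t_l-t_0-p'|$. Lemma 3.3 and (11) imply
$$|lp-qp'|\le\tfrac43(qB+l\xi_q),\qquad\tfrac34qB\le|lp-qp'|+\tfrac43l\xi_q .\tag{12}$$

If $\gcd(p,q)>1$, choose $p'/l=p/q$ with $l\le q/2$. The second inequality in (12) gives $\xi_l\le B\le\frac89\xi_q$, contrary to the choice of $q$. Hence $\gcd(p,q)=1$, and $|lp-qp'|\ge1$ for all $1\le l<q$.

Now take $p'$ nearest to $t_l-t_0$. The first inequality in (12) gives $\xi_l\ge3/(8q)$. By (9), any $q$ consecutive points of the orbit are $1/(4q)$-separated on $\mathbb T$.

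The points $t_{j_0},\dots,t_{j_0+q-1}$ are also $O(1/q)$-dense. This is trivial for $q=1$. Otherwise choose $1\le l<q$ and $p'$ with $lp-qp'=1$, so that $B\lesssim1/q$ by (12). Visit the $q$ points cyclically, adding $l$ to the index modulo $q$. The step from $t_j$ is, modulo $1$, equal to $t_{j+l}-t_j-p'$, minus $t_{j+l}-t_{j+l-q}-p$ if the index wraps around. Each step is $O(1/q)$, and by (11) the steps sum to $1$. The chain therefore winds once around $\mathbb T$, which proves density.

*Step 2: a good block.* There are at least $n/(8q)$ blocks $J=\{j_1,\dots,j_1+4q\}\subset[0,n]$ with $4q\mid j_1$, and each index lies in at most two of them. Choose one with
$$G:=\sum_{j\in J}a_j^2\lesssim qE/n .$$
Note that $G\le1$. By density, some $i\in[j_1+q,\,j_1+2q)$ has $|t_i|_{\mathbb T}\lesssim1/q$. Hence $\sqrt G\ge a_i\gtrsim\varepsilon q$, that is,
$$\varepsilon\lesssim\sqrt G/q .\tag{13}$$
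By separation, for each $y>0$ only $O(1+qy)$ indices $j\in J$ have $\delta(t_j)\le y$. Combining this with (13) and $a_j\le\sqrt G$, the $m$-th largest $a_j$ in $J$ is $O(\sqrt G/m)$. Thus
$$\Big(\sum_{j\in J}a_j^{3/2}\Big)^2\lesssim G^{3/2}.\tag{14}$$

*Step 3: cancellation.* Let $W\subset J$ consist of the $q$ consecutive indices starting at $i-\lfloor q/2\rfloor$. We claim that, for $z\in\{0,\omega\}$,
$$\varepsilon^2\Big|\sum_{j\in W}\cot\pi(t_j-z)\Big|\lesssim G/q .\tag{15}$$
Take $m=i$ if $z=0$, and $m=i+1$ if $z=\omega$. By (5) and (13), $|\chi(t_i)|\lesssim\varepsilon\lesssim1/q$. In both cases, therefore, $t_m-z\equiv Z\pmod1$ with $|Z|\lesssim1/q$.

For $l\ge1$, pair $m+l$ with $m-l$ whenever both lie in $W$. At most four indices of $W$ remain unpaired. Each contributes $O(\varepsilon a_j)=O(G/q)$ to (15).

Consider one pair. Let $p_l$ be an integer nearest to $t_l-t_0$, and put
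$$X=t_{m+l}-t_m-p_l,\qquad Y=t_m-t_{m-l}-p_l,\qquad\delta_\pm=|t_{m\pm l}-z|_{\mathbb T}.$$
Lemma 3.3 gives
$$|X-Y|\lesssim\xi_lS_l,\qquad S_l:=\sum_{j=m-l}^{m-1}a_ja_{j+l}\le1 ,$$
and (9) gives $\xi_l\lesssim\delta_++|Z|$. Using $\cot x+\cot y=\sin(x+y)/(\sin x\sin y)$, we find
$$\varepsilon^2\big|\cot\pi(Z+X)+\cot\pi(Z-Y)\big|\lesssim\varepsilon^2\,\frac{|Z|+\xi_lS_l}{\delta_+\delta_-}\lesssim\frac{a_{m+l}a_{m-l}}q+\varepsilon S_la_{m-l}.$$
The first terms on the right sum over $l$ to at most $G/q$. For the second terms, apply Lemma 2.3 to $(a_j)_{j\in J}$, extended by zero. By (14) and (13), their sum is $O(\varepsilon G^{3/2})=O(G/q)$. This proves (15).

Finally, let $j=\min W$. Then $t_{j+q}-t_j-q\omega$ is the sum of $\chi$ over the points indexed by $W$. By (6) and (15), it is $O(G/q+q\varepsilon^2)$. Since $q\varepsilon^2\lesssim G/q\lesssim E/n$, inequality (10) follows. ∎

**Lemma 3.5.** *If $E_0:=144(n+1)^2\varepsilon^2\le\eta$, then there is a quiet orbit of length $n$ with $\sum_{j=0}^na_j^2\le E_0$.*

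*Proof.* Let $U_j$ be the set of $t_0\in\mathbb T$ for which $\sum_{i<j}a_i^2\le E_0$. By Lemma 3.3, the map $t_0\mapsto t_j$ is injective on $U_j$ and has a $\frac43$-Lipschitz inverse. Therefore
$$\int_{U_j}\min\{E_0,a_j^2\}\,dt_0\le\frac43\int_{\mathbb T}\min\{E_0,a(t)^2\}\,dt\le\frac{32}3\,\varepsilon\sqrt{E_0}.$$
If $U_{n+1}$ were empty, then $\sum_{j=0}^n\mathbf 1_{U_j}\min\{E_0,a_j^2\}\ge E_0$ at every point of $\mathbb T$. Integration would give
$$E_0\le\tfrac{32}3(n+1)\varepsilon\sqrt{E_0}=\tfrac89E_0,$$
a contradiction. ∎

**Lemma 3.6.** *The maximal length $n^*$ of a quiet orbit satisfies $n^*\asymp1/M(\varepsilon)$.*

*Proof.* Write $M=M(\varepsilon)$. For a quiet orbit of length $n\ge4$, Lemmas 3.3 and 3.4 give
$$M\le q\varepsilon^2+|q\omega-p|\le q\varepsilon^2+\tfrac43\xi_q+|t_{j+q}-t_j-q\omega|\lesssim1/n .$$
This proves the upper bound on $n^*$.

For the lower bound, let $c_0,c_1>0$ be small constants, on which the implied constants below do not depend. If $M\ge c_0\varepsilon$, Lemma 3.5 gives $n^*\gtrsim1/\varepsilon\ge c_0/M$.

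Suppose instead that $M<c_0\varepsilon$, and write $M=q_*\varepsilon^2+|q_*\omega-p_*|$. By minimality, $\gcd(p_*,q_*)=1$. Also $q_*\varepsilon<c_0$ and $q_*M<c_0^2$.

Apply Lemma 3.5 with $n_0=40q_*$. This is allowed for small $c_0$, since $E_0\asymp q_*^2\varepsilon^2<c_0^2$. For the resulting orbit, Lemma 3.4 gives coprime $p,q$ and an index $j$ with
$$q\le10q_*,\qquad\xi_q\le\frac2{15q_*},\qquad|t_{j+q}-t_j-q\omega|\lesssim q_*\varepsilon^2 .$$
It follows that, for small $c_0$,
$$|pq_*-p_*q|\le q_*|q\omega-p|+q|q_*\omega-p_*|\le\tfrac8{45}+O(c_0^2)<1 .$$
Hence $(p,q)=(p_*,q_*)$, and
$$\xi_q\le\tfrac43|t_{j+q}-t_j-p|\lesssim|q\omega-p|+q\varepsilon^2=M .$$

We now prolong this orbit by induction. Suppose that it is quiet up to an index $n\ge n_0$ with $n+1\le c_1/M$. Let $j\le n+1$, and let $i\in[0,q)$ be the remainder of $j$ modulo $q$. By (9),
$$|t_j-t_i|_{\mathbb T}\lesssim(j/q)M\le c_1/q .$$
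On the other hand, $\delta(t_i)\ge\varepsilon/\sqrt{E_0}\gtrsim1/q$. For small $c_1$ we conclude that $a_j\le2a_i$. Therefore
$$\sum_{j=0}^{n+1}a_j^2\le4\Big(1+\frac{n+1}q\Big)E_0\lesssim c_0^2+c_1\frac{q\varepsilon^2}M\le c_0^2+c_1 .$$
For small $c_0$ and $c_1$, the sum is at most $\eta$. The orbit is thus quiet up to the index $n+1$, and induction gives $n^*\ge\lfloor c_1/M\rfloor$. Since $M\le2\varepsilon$ is small, this finishes the proof. ∎

### 3.4 The order of the complexity

**Theorem 3.2.** *Fix $\rho\in(0,4)$, and let $\sigma_\rho$ and $\omega$ be given by (1).*

*(i) If $\sigma=\sigma_\rho$, then for all sufficiently small $\theta$,*
$$T(\theta)\asymp\max_{q\in\mathbb N}\frac1{q\theta^2+|q\omega|_{\mathbb T}} .$$

*(ii) Whenever $\varepsilon=(\sin^2\theta+|\sigma-\sigma_\rho|)^{1/2}$ is sufficiently small,*
$$T(\theta)\lesssim\frac{\varepsilon^2}{\theta^2M(\varepsilon)} .$$

*Proof.* The phases of $n^*+2$ consecutive nonzero iterates cannot form a quiet orbit. Hence $\sum\min\{1,a_j^2\}\ge\eta$ over these iterates. By (4), the relative decrease at step $j$ is at least a constant times $(s^2/\varepsilon^2)\min\{1,a_j^2\}$. So every $n^*+2$ steps multiply $\|x\|^2$ by at most $\exp(-cs^2/\varepsilon^2)$, where $c>0$ is a constant. Lemma 3.6 now gives (ii).

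If $\sigma=\sigma_\rho$, then $\varepsilon=s$, and (ii) gives $T\lesssim1/M(s)$. Conversely, start the algorithm at the initial phase of a quiet orbit of length $n^*$. Then
$$\|x_{n^*+1}\|^2\ge(1-K_1\eta)\|x_0\|^2\ge\tfrac12\|x_0\|^2 .$$
Thus $T>n^*\gtrsim1/M(s)$. Finally, $M(s)\asymp M(\theta)$. ∎

**Corollary 3.1.** *Fix $\rho$ and $\sigma$, and let $\theta\to0$.*

*(i) In every case, $\theta^{-1}\lesssim T\lesssim\theta^{-2}$.*

*(ii) $T=o(\theta^{-2})$ if and only if $\sigma=\sigma_\rho$ and $\omega$ is irrational. Otherwise $T\asymp\theta^{-2}$.*

*(iii) $T=O(\theta^{-1})$ if and only if $\sigma=\sigma_\rho$ and $\omega$ is badly approximable.*

*(iv) If $\sigma=\sigma_\rho$ and $\omega$ is irrational, then*
$$\limsup_{\theta\to0}\frac{\log T(\theta)}{\log(1/\theta)}=2-\frac2{\mu(\omega)} .$$

*(v) If $\rho\ne2$ is rational and $\sigma=\sigma_\rho$, then $T=O(\theta^{-2+c})$ for some $c=c(\rho)>0$.*

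*Proof.* By Theorem 3.1 we may assume $\sigma=\sigma_\rho$, so that $T\asymp1/M(\theta)$.

(i) We have $\theta^2\le M(\theta)\le2\theta$.

(ii) As $\theta\to0$, the quantity $M(\theta)/\theta^2=\min_q(q+|q\omega|_{\mathbb T}/\theta^2)$ is bounded if $\omega$ is rational. Otherwise it tends to infinity.

(iii) If $q|q\omega|_{\mathbb T}\ge c>0$ for all $q$, then $M(\theta)\ge2\sqrt c\,\theta$. Conversely, suppose that $\omega$ is irrational and $q|q\omega|_{\mathbb T}\to0$ along a sequence. Taking $\theta^2=|q\omega|_{\mathbb T}/q$ gives $M(\theta)/\theta\le2\sqrt{q|q\omega|_{\mathbb T}}\to0$. Rational $\omega$ is covered by (ii).

(iv) If $1<\nu<\mu(\omega)$, then $|q\omega|_{\mathbb T}\le q^{1-\nu}$ for infinitely many $q$. For $\theta=q^{-\nu/2}$ this gives $M(\theta)\le2\theta^{2-2/\nu}$.

If $\nu>\mu(\omega)$, then $|q\omega|_{\mathbb T}\gtrsim q^{1-\nu}$ for all $q$. Treating $q\ge\theta^{-2/\nu}$ and $q<\theta^{-2/\nu}$ separately gives $M(\theta)\gtrsim\theta^{2-2/\nu}$. When $\mu(\omega)=\infty$, the upper bound comes from (i).

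(v) The number $2\cos2\pi\omega=2-4\sigma_\rho\in(-2,0]$ is rational, so $e^{2\pi i\omega}$ is algebraic. If $\omega$ were rational, $2\cos2\pi\omega$ would be an algebraic integer, hence $0$ or $-1$. These values give $\rho=2$ and $(\rho-2)^2=8/3$, and both are excluded. So $\omega$ is irrational, and Lemma 2.2 and (iv) apply. ∎

As $\rho$ varies, $\omega$ takes every value in $[\frac14,\frac12)$. So every exponent in $[1,2]$ occurs in (iv). Since almost every number has irrationality exponent $2$, almost every point of the critical curve gives $T=\theta^{-1-o(1)}$.

## 4 Examples

**Example 4.1** (golden parameters). Take $\omega=(3-\sqrt5)/2$, which is badly approximable. The corresponding parameters are
$$\sigma=\sin^2\pi\omega\approx0.86868,\qquad\rho=2\pm2\sqrt{1-\cot^2\pi\omega}\approx3.8426\ \text{ or }\ 0.1574 .$$
For a constant $c>0$, all small $\theta$ and every $x_0$,
$$\mathrm d_\Omega(x_n)\le2e^{-c\theta n}\,\mathrm d_\Omega(x_0).$$
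Exact tuning is not required. For $\sigma$ near $\sigma_\rho$, Theorem 3.2(ii) gives
$$T\lesssim\theta^{-1}+|\sigma-\sigma_\rho|^{1/2}\,\theta^{-2}.$$
Also, changing $\omega$ by $O(\theta^2)$ changes $M(\theta)$ by a bounded factor. Hence errors of size $O(\theta^2)$ in both parameters preserve the order $\theta^{-1}$.

**Example 4.2** (nearby choices that fail). The pair $(\rho,\sigma)=(2,\frac12)$ maximizes both $\rho(4-\rho)$ and $\sigma(1-\sigma)$. It is critical with $\omega=\frac14$, so $T\asymp\theta^{-2}$. In contrast, $(1,\frac47)$ and $(3,\frac47)$ improve the exponent, by Corollary 3.1(v).

For $(2,0.9)$, formula (3) gives $\Lambda=0.18$, so the slow cycle of Theorem 3.1 attracts an open set of directions. Along this cycle, for small $\theta$, $\lambda_n$ alternates between about $3.76$ and $1.36$. Persistent oscillating over-relaxation therefore does not by itself indicate a better order.

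**Example 4.3** (no improvement over all SFPs). This is the classical zigzag of gradient methods; compare [1]. Let $C=\mathbb R^2$, $Q=\{0\}$ and $A=\operatorname{diag}(1,s)$, so that the linear regularity constant is $s$. Then $\lambda_n=4\sigma/\rho$, and Algorithm 3.1 is a rescaled Polyak step [13]:
$$x^+=x-2\sigma\frac{\|Ax\|^2}{\|A^2x\|^2}A^2x .$$
The stepsize takes every value in $[2\sigma,2\sigma/s^2]$. For small $s$ it therefore equals $2/(1+s^2)$ at some $x=(u,v)$, and there
$$x^+=\frac{1-s^2}{1+s^2}(-u,v).$$
The same stepsize then recurs forever. Halving takes order $s^{-2}$ steps, whatever $\rho$ and $\sigma$ are.

## 5 Some concluding remarks

For two hyperplanes, adaptive relaxation can replace the order $\theta^{-2}$ by $\theta^{-1}$. Whether it does so is decided by one algebraic relation between $\rho$ and $\sigma$, together with the Diophantine type of $\omega$.

Example 4.3 shows that this improvement cannot hold uniformly over all SFPs. Our results also make no claim about the LASSO experiments of [9], and the lower bounds concern the worst start and a fixed error reduction. It remains open which wider classes of problems admit the improvement, and how fast the algorithm is from a typical start when $\sigma<\sigma_\rho$.
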